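# Efficient Open Set Label Shift Adaptation: A Square-Root Threshold for Target Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider label shift when the target domain contains a class that never appears in the source. Tian, Zhang and Zhao (2023) asked how their semiparametric moment-matching framework extends to this open set problem. We answer without a model for the new class. The efficiency bound comes from restricting their ELSA mapping to the region that the new class avoids, but it is unattainable when that region is unknown. A vanishing fraction of target labels repairs this, and the amount needed is sharp. With $n$ source observations, comparably many unlabeled target observations and $\ell=o(n)$ labeled target observations, an efficient estimator exists if and only if $\ell/\sqrt n\to\infty$. Without target labels, the bound can still be approached within any factor $1+\varepsilon$ under an identifiability condition. The impossibility argument also proves a conjecture of Nguyen and Matias (2014). For regions of VC dimension $d\le n$, we determine the optimal finite-sample diameter of confidence sets up to constants. It is of order $n^{-1/2}$ exactly when $\ell\gtrsim\sqrt{nd}$.

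## 1. Introduction

### 1.1 Background

Under *label shift*, class proportions change between a source and a target domain while the feature distribution of each class stays fixed. A diagnostic model moved to a new hospital is a typical case. The diseases present as before, but at different frequencies. These frequencies can be estimated without target labels by matching moments.

The new hospital may also see a disease that was absent from the training data. This is *open set label shift* (Garg et al., 2022). Patients with the new disease bias every moment to which they contribute. A moment equation remains valid on a region that they avoid, but this region is unknown.

Tian et al. (2023) built a semiparametric theory for the closed set problem and named the open set problem as future work. We determine whether efficient estimation survives in that setting, and how many target cases must be labeled to achieve it.

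### 1.2 Problem Settings and Preparations

Features $x$ lie in a Euclidean space. The known classes $j=1,\dots,k$ have feature laws $P_j$, source proportions $p_j>0$ and target proportions $q_j>0$. The novel class $0$ has an arbitrary feature law $P_0$ and target proportion $q_0>0$. With $N=q_0P_0$, the two feature distributions are

$$P_s=\sum_{j=1}^k p_jP_j,\qquad P_t=\sum_{j=1}^k q_jP_j+N. \tag{1}$$

We observe three independent i.i.d. samples:

- $n$ labeled source observations;
- $m$ unlabeled target observations;
- $\ell\ge0$ labeled target observations, called the *audit*.

In asymptotic statements, $n/m\to\kappa\in(0,\infty)$ and $\ell=o(n)$. The parameter of interest is $q=(q_1,\dots,q_k)^\top$. Estimates of $q_0=1-\mathbf 1^\top q$ and of the importance weights $\omega(j)=q_j/p_j$ follow by substitution.

We write $E_j,E_s,E_t$ for expectations and $e_j$ for the $j$th unit vector. Let $f=(dP_j/dP_s)_{j=1}^k$, and let $\eta_j=p_jf_j$ be the source class probabilities.

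Let $g_N$ be the density of the absolutely continuous part of $N$ with respect to $P_s$. The *safe region* $A$ is $\{g_N=0\}$, with a $P_s$-null set removed so that $N(A)=0$. Up to $P_s$-null sets, it is the largest region that the novel class avoids.

### 1.3 Related Work and Existing Methods

For the closed set problem, Lipton et al. (2018) introduced black box moment matching. Chow (2022) derived the efficiency bound, and Tian et al. (2023) described the influence functions and proposed ELSA. Li et al. (2026) give finite-sample confidence regions.

Open set methods are of two types. The first restricts where the novel class can lie. Garg et al. (2022) give positivity conditions for identification. For $k=1$, Blanchard et al. (2010) prove consistency and show that unlabeled target data yield no nontrivial distribution-free upper bound on $q_0$. Scott (2015) and Garg et al. (2021) obtain rates at or near $n^{-1/2}$ when a safe set lies in a controlled class. For $k=1$ and a known uniform source, Nguyen and Matias (2014) compute the efficiency bound and conjecture that it is unattainable.

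The second type models the novel class. Liu et al. (2025) obtain confidence intervals under a parametric density ratio model that links it to the known classes. Methods such as prediction-powered inference (Angelopoulos et al., 2023) use target labels and need no shift assumption, but their errors are ordinarily of order $\ell^{-1/2}$.

Our proofs adapt several earlier ideas. The screening step uses the missing mass (Good, 1953). The selection argument follows Cover (1973) and Dembo and Peres (1994). The obstruction to efficiency is a statistical counterpart of results of Gold (1967) and Angluin (1980) on learning from positive examples. Ritov and Bickel (1990) found unattainable information bounds in other models. One lower bound uses moment-matched priors (Lepski et al., 1999), which Carpentier et al. (2021) applied to a related Gaussian problem without labels.

### 1.4 Contributions and Outlines

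1. We find all influence functions of the open set model and its efficiency bound.
2. We prove that the bound is attainable if and only if $\ell/\sqrt n\to\infty$. The estimator needs no smoothness or margin assumption.
3. Without target labels, we construct an asymptotically normal estimator within any factor $1+\varepsilon$ of the bound. We also characterize the countable families of safe regions that permit exact efficiency.
4. We find the optimal order of the diameter of confidence sets that are valid for every novel class. We find the minimax estimation error up to a logarithmic factor, which is present only for very small audits.

Section 2 derives the bound. Section 3 presents the estimator and the main theorems. Section 4 settles the conjecture of Nguyen and Matias, and Section 5 discusses limitations. The proofs of the theorems are in the appendix.

## 2. Semiparametric Moment-Matching Framework

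### 2.1 A Semiparametric Model

The laws $P_0,\dots,P_k$ are nonparametric nuisances. For a Borel set $B$, define

$$\gamma(B)=\min\bigl\{E_s[1_B\,(v^\top f)_+]:\ \|v\|_1=1,\ \mathbf 1^\top v\ge0\bigr\}.$$

We use three conditions.

- **(C1)** The restrictions of $P_1,\dots,P_k$ to $A$ are linearly independent.
- **(C2)** $P_s$-almost every point of $A$ has a neighborhood of $N$-measure zero.
- **(C3)** $\gamma(A)>0$.

Condition (C1) corresponds to the weak positivity condition of Garg et al. (2022). Condition (C2) says that $A$ is essentially the complement of the support of the novel class. It places no limit on how small the novel density may be on that support.

Condition (C3) identifies $q$ without target labels. It implies (C1), since one of $\pm v$ has a nonnegative sum. It holds under strong positivity, where each known class has a safe set that no other class visits. It also allows the known classes to overlap everywhere.

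### 2.2 Function Spaces and Moment Matching

Regularity of an estimator refers to the smooth two-sided submodels listed in Appendix A. They leave $A$ unchanged, so the resulting bound applies even to an oracle who knows $A$.

Put $w(x)=E_s\{\omega^2(y)+\kappa\,\omega(y)\mid x\}$. Up to a constant factor, this is the denominator of the ELSA mapping. For a set $B$, define

$$H_B=E_s\Bigl[1_B\frac{ff^\top}{w}\Bigr],\qquad h_B=H_B^{-1}\frac{1_Bf}{w},\qquad V_B=H_B^{-1}-\operatorname{diag}\Bigl(\frac{q_j^2}{p_j}\Bigr)-\kappa qq^\top, \tag{2}$$

where the last two require $H_B$ to be nonsingular.

**Theorem 2.1.** *Every regular asymptotically linear (RAL) estimator of $q$ satisfies*

$$\hat q-q=\frac1m\sum_{\rm target}\{h(x_i)-q\}-\frac1n\sum_{\rm source}\omega(y_i)\{h(x_i)-e_{y_i}\}+o_p(n^{-1/2}) \tag{3}$$

*for a square-integrable $h$ that vanishes outside $A$ and has $E_jh=e_j$ for $j=1,\dots,k$. Such an $h$ exists if and only if (C1) holds. The limiting covariance of $\sqrt n(\hat q-q)$ is then*

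$$V_A+E_s\bigl[w\,(h-h_A)(h-h_A)^\top\bigr].$$

Thus $V_A$ is the efficiency bound, and an audit of size $o(n)$ does not change it. As usual, an estimator is *efficient* at a law if (3) holds there with $h=h_A$.

**Definition 2.2 (Moment matching).** Given an $\mathbb R^k$-valued function $h$, the moment-matching estimator solves

$$\sum_{j=1}^k\hat q_j\,\hat E_jh=\hat E_th. \tag{4}$$

Here $\hat E_j$ averages over source observations of class $j$, and $\hat E_t$ averages over unlabeled target observations.

The population version of (4) has error $\int h\,dN$. An efficient procedure must make this $o(n^{-1/2})$ while using almost all of $A$.

## 3. Efficient Open Set Label Shift Adaptation

### 3.1 The Estimation Method

Fix nested Borel partitions $\mathcal P_K$ with at most $K$ cells, such that the diameter of the cell containing any given point tends to zero. When $\ell/\sqrt n\to\infty$, choose $K\to\infty$ with $K\sqrt n/\ell\to0$.

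1. **Screening.** Let $\hat B$ be the union of the cells of $\mathcal P_K$ that contain no audited novel example.
2. **Pilot.** Fit class probabilities $\hat\eta$ to $\lceil\sqrt n\rceil$ source observations by a universally $L^1$-consistent method (Stone, 1977). On another $\lceil\sqrt n\rceil$ observations from each domain, solve (4) with $h=1_{\hat B}\hat\eta$. Divide by the source class frequencies to obtain weights $\tilde\omega$.
3. **Matching.** On the remaining observations, solve (4) with

$$\hat h(x)=\frac{1_{\hat B}(x)\,\hat\eta(x)}{\sum_j(\tilde\omega_j^2+\kappa\tilde\omega_j)\hat\eta_j(x)}. \tag{5}$$

If a system is singular or a pilot weight is nonpositive, return any fixed value. The method uses the audit only to learn which examples are novel.

### 3.2 Theoretical Results

Our main result locates the exact audit size at which efficiency becomes possible.

**Theorem 3.1 (Square-root threshold).**

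1. *If $\ell/\sqrt n\to\infty$, the estimator above is efficient at every law satisfying (C1) and (C2). In particular, $\sqrt n(\hat q-q)\xrightarrow{d}\mathcal N(0,V_A)$.*
2. *If $\liminf\ell/\sqrt n<\infty$, no estimator is efficient at every law satisfying (C1)–(C3). More precisely, restrict these laws to novel classes whose support is a ball centered at the origin. If an estimator is efficient whenever the radius is below one, then $\sqrt n(\hat q-q)$ has no Gaussian limit at some law with radius one. If $\liminf\ell/\sqrt n=0$, this law can be chosen so that $\sqrt n(\hat q-q)$ is not even bounded in probability.*

**Remark.** Calibration remains unnecessary for asymptotic normality. Suppose $\ell/\sqrt n\to\infty$ and (C2) holds. Let $h$ be any fixed bounded black box output for which $(E_j[1_Ah])_{j\le k}$ is nonsingular. The same proof shows that solving (4) with $1_{\hat B}h$ gives a RAL estimator.

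Without an audit, every fixed level of efficiency below one is still attainable.

**Theorem 3.2 (No target labels).** *For every $\varepsilon>0$ there is an estimator that uses no audit and has the following property. At each law satisfying (C2) and (C3), it obeys (3) with $h=h_B$ for some set $B$ with $N(B)=0$, and its limiting covariance satisfies $V_B\preceq(1+\varepsilon)V_A$.*

Prior knowledge about $A$ can sometimes replace the audit. Let $\mu$ be the standard Gaussian measure, and let $\mathcal C$ be a countable family of Borel sets of positive measure. Let $\mathcal M(\mathcal C)$ contain the laws satisfying (C3) for which $P_s$ is equivalent to $\mu$, $P_0\ll\mu$, and $A$ equals a member of $\mathcal C$ almost everywhere.

**Theorem 3.3 (When prior knowledge suffices).** *Suppose $\liminf\ell/\sqrt n<\infty$. An estimator efficient throughout $\mathcal M(\mathcal C)$ exists if and only if each $B\in\mathcal C$ has a number $\varepsilon_B>0$ such that*

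$$B'\in\mathcal C,\quad \mu(B\setminus B')=0,\quad \mu(B'\setminus B)\le\varepsilon_B\quad\Longrightarrow\quad\mu(B'\setminus B)=0. \tag{6}$$

These results concern each fixed law. For uniform guarantees, the complexity of the safe region enters.

Let $\mathcal A$ be a countable class of Borel sets with VC dimension $d$. Call a $k\times k$ matrix $M$ *$\beta$-admissible* if $\|M^{-1}\|\le1/\beta$ and all entries of $M^{-\top}\mathbf 1$ are at least $\beta$. Let $\mathcal F$ contain the laws with $\min_jp_j\ge\beta$ for which some $A_1,\dots,A_k\in\mathcal A$ have $N(A_i)=0$ and a $\beta$-admissible matrix $M=(P_j(A_i))_{i,j}$. A diagonal $M$ corresponds to strong positivity. Define

$$R=\inf_{\hat q}\sup_{\mathcal F}E\|\hat q-q\|,\qquad W=\inf_{\hat Q}\sup_{\mathcal F}E\operatorname{diam}(\hat Q).$$

The second infimum is over confidence sets that cover $q$ with probability at least $0.9$ under *every* law of the form (1), whether or not it has a safe region.

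**Theorem 3.4 (Finite samples).** *Let $m=n\ge2$, $0\le\ell\le n$, $k+2\le d<\infty$ and $0<\beta\le1/(4k)$. Put $\Delta=\min\{1,\sqrt{d/n}\}$. With constants depending only on $k$ and $\beta$,*

$$W\asymp\frac1{\sqrt n}+\sqrt{\frac{\Delta}{\ell+1}}+\frac1{\ell+1}, \tag{7}$$

*and, with $\Delta/0=\infty$,*

$$\frac1{\sqrt n}+\min\Bigl\{\frac{\Delta}{\log^2d},\sqrt{\frac\Delta\ell}\Bigr\}\ \lesssim\ R\ \lesssim\ \frac1{\sqrt n}+\min\Bigl\{\Delta,\sqrt{\frac\Delta\ell}\Bigr\}. \tag{8}$$

**Remark.** The first term of (7) is ordinary sampling error. The second is the cost of measuring the novel mass, of order $\Delta$, that survives screening by unlabeled data. The third is the cost of certifying that a region is safe.

For $d\le n$, it follows that $W=O(n^{-1/2})$ if and only if $\ell\gtrsim\sqrt{nd}$. When $d\to\infty$, the same threshold holds for $R$.

## 4. The Nguyen–Matias Conjecture Is *True*

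In multiple testing, $m$ independent $p$-values are often modeled by the density $q+(1-q)g$ on $[0,1]$. Here $q$ is the proportion of true null hypotheses. This is (1) with $k=1$ and a known uniform source.

Nguyen and Matias (2014) consider continuous nonincreasing densities $g$ whose zero set is $[1-a,1]$, with $a>0$. They obtain the variance bound $q(1/a-q)$, whose influence function is $1_{[1-a,1]}/a-q$. A sample proportion attains it when $a$ is known, so we read their conjecture as concerning unknown $a$.

**Corollary 4.1.** *No estimator is efficient for all such $(q,g,a)$. This remains true if $O(\sqrt m)$ additional $p$-values are observed together with the truth of their hypotheses.*

*Proof.* Fix $q\in(0,1)$. Let $\mathcal G$ be the set of continuous nonincreasing densities that vanish on $[1/2,1]$. It is convex and complete in the supremum norm, and all its members belong to the model. Take $g^*\propto(1/2-x)_+$.

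Let $\mathcal D$ consist of the members that vanish on $[b,1]$ for some $b<1/2$. This set is dense, because normalized versions of $(g-\epsilon)_+$ converge uniformly to $g$. Apply Lemma B.2 with $n=m$, in its version without the source term. Here $h_A=1_A/a$. ∎

## 5. Discussion

In open set label shift, a negligible fraction of target labels leaves the efficiency bound unchanged but decides whether it can be attained. Novel mass of order $n^{-1/2}$ creates a first-order bias, and unlabeled data cannot detect it reliably. A single audited novel example reveals it. Such an example appears with probability tending to one exactly when $\ell/\sqrt n\to\infty$.

Theorems 3.1–3.3 are pointwise asymptotic statements. The procedures in Theorems 3.2–3.4 are not claimed to be computationally efficient, and we report no simulations. Two questions remain open. One is the logarithmic gap in (8), which disappears once $\ell\ge\Delta^{-1}\log^4d$. The other is how much is gained by choosing the audited examples adaptively.

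# Appendix

## A. Background

**Submodels.** For $\vartheta$ near zero, multiply the joint source law by $1+\vartheta a(x,y)$, multiply $N$ by $1+\vartheta b(x)$, and replace $q$ by $q+\vartheta v$. Here $a$ and $b$ are bounded, $E_sa=0$, and $\mathbf 1^\top v+\int b\,dN=0$. The derivative of $P_t$ is

$$\dot P_t=\sum_j\bigl[v_j+q_j\{a(\cdot,j)-E_ja(\cdot,j)\}\bigr]P_j+bN.$$

For $\vartheta=O(n^{-1/2})$, the audit contributes $o_p(1)$ to the log likelihood ratio, because its scores are bounded and $\ell=o(n)$.

We use the following standard facts (van der Vaart, 1998, Section 25.3; van der Vaart and Wellner, 1996, Section 3.11). The centered source and target influence functions $(\varphi_s,\varphi_t)$ of a RAL estimator satisfy

$$E_s[\varphi_sa]+\int\varphi_t\,d\dot P_t=v \tag{9}$$

along every submodel. The solution of (9) with the smallest covariance gives the convolution bound. A regular estimator attains this bound exactly when it is asymptotically linear with that solution.

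**Two inequalities.** For a countable class of VC dimension $d$ and $n$ i.i.d. observations, $E\sup_C|\hat P(C)-P(C)|^2\lesssim d/n$ (van der Vaart and Wellner, 1996, Theorems 2.6.4 and 2.14.1). Markov's polynomial inequality states that a polynomial $\psi$ of degree at most $L$ satisfies $\sup|\psi'|\le2L^2\sup|\psi|$ on any interval of length at least one.

**A Poisson identity.** For a probability mass function $Q$, put $\langle F,G\rangle_Q=\sum FG/Q$. Direct summation gives

$$\langle\operatorname{Poi}(x),\operatorname{Poi}(y)\rangle_{\operatorname{Poi}(z)}=\exp\{(x-z)(y-z)/z\}. \tag{10}$$

For probability mass functions $F$ and $G$, Cauchy–Schwarz gives $\operatorname{TV}(F,G)\le\|F-G\|_Q/2$.

## B. Proofs

### B.1 Proof of Theorem 2.1

Take $a=0$ and $v=0$ in (9). Then $\int\varphi_tb\,dN=0$ whenever $\int b\,dN=0$, so $\varphi_t$ is constant $N$-almost everywhere. Write $\varphi_t=h-E_th$ with $h=0$ $N$-almost everywhere. Since $P_t\ll N$ on $A^c$, we may take $h=0$ outside $A$. Equation (9) becomes

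$$E_s\bigl[\{\varphi_s+\omega(y)(h-E_yh)\}\,a\bigr]+\sum_jv_jE_jh=v.$$

Here $a$ and $v$ vary freely, because a constant $b$ can meet the mass constraint. Hence $\varphi_s=-\omega(y)(h-E_yh)$ and $E_jh=e_j$. This gives $E_th=q$ and (3). Conversely, every such $h$ solves (9).

The equations $E_jh=e_j$ force (C1). If (C1) holds, then $H_A$ is nonsingular, since $w$ is bounded above and away from zero. In that case $h_A$ satisfies the equations.

The covariance in (3), scaled by $n$, converges to

$$E_s[w\,hh^\top]-\operatorname{diag}(q_j^2/p_j)-\kappa qq^\top.$$

Finally, $E_s[w\,h_Ah_A^\top]=H_A^{-1}$ and

$$E_s[w(h-h_A)h_A^\top]=E_s[(h-h_A)f^\top]H_A^{-1}=0.$$

These identities give the stated decomposition. ∎

### B.2 Proof of Theorem 3.1, Part 1

Write $M(h)=(E_1h,\dots,E_kh)$.

**Lemma B.1.** *Let $h$ be bounded and vanish $N$-almost everywhere, with $M(h)$ nonsingular. Let $\hat h$ be independent of the observations used in (4), and suppose*

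$$\sup_x\|\hat h(x)\|=O_p(1),\qquad E_s\|\hat h-h\|^2=o_p(1),\qquad\int\|\hat h\|\,dN=o_p(n^{-1/2}).$$

*Then the solution of (4) based on $\hat h$ satisfies (3) with the function $M(h)^{-1}h$.*

*Proof.* With $\hat M=(\hat E_j\hat h)_{j\le k}$, equations (1) and (4) give

$$\hat M(\hat q-q)=(\hat E_t-E_t)\hat h-\sum_jq_j(\hat E_j-E_j)\hat h+\int\hat h\,dN.$$

Since $P_j\le P_s/p_j$, the assumptions imply that $\hat h-h\to0$ in probability in each $L^2(P_j)$ and in $L^2(P_t)$. Condition on $\hat h$ and the source labels, and apply Chebyshev's inequality. It shows that $\hat M\to M(h)$ in probability, and that replacing $\hat h$ by $h$ in the centered terms costs $o_p(n^{-1/2})$. Finally,

$$q_j(\hat E_j-E_j)h=\frac{q_j}{\hat p_j}\cdot\frac1n\sum_i1\{y_i=j\}\{h(x_i)-E_jh\},$$

and $q_j/\hat p_j\to\omega(j)$ in probability. ∎

Suppose now that $\hat B$ is independent of the source and unlabeled samples, and that

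$$N(\hat B)=o_p(n^{-1/2}),\qquad P_s(\hat B\,\triangle\,B)=o_p(1), \tag{11}$$

where $N(B)=0$ and $H_B$ is nonsingular. Lemma B.1 with $h=1_B\eta$ shows that the pilot weights are consistent. The denominator of (5) is then bounded away from zero with probability tending to one, so the lemma applies again with $h=1_B\eta/w$. For this function, $M(h)^{-1}h=h_B$. Omitting $o(n)$ observations changes (3) by $o_p(n^{-1/2})$. Thus **under (11), Steps 2 and 3 yield (3) with $h_B$.**

It remains to check (11) for $B=A$. A cell $C$ survives screening with probability $\{1-N(C)\}^\ell$. Therefore

$$E\,N(\hat B)=\sum_{C\in\mathcal P_K}N(C)\{1-N(C)\}^\ell\le\frac K\ell=o(n^{-1/2}).$$

Let $A^{(K)}$ be the union of the cells with $N(C)=0$. Almost surely $A^{(K)}\subseteq\hat B$, and (C2) gives $P_s(A\setminus A^{(K)})\to0$. Also, for each $\tau>0$,

$$P_s(\hat B\setminus A)\le P_s(0<g_N<\tau)+N(\hat B)/\tau.$$

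Letting $n\to\infty$ and then $\tau\to0$ proves (11). ∎

### B.3 Proof of Theorem 3.1, Part 2, and Necessity in Theorem 3.3

Fix the source law and $q$. For a probability density $g$ with respect to $P_s$, write $\Pr_g$ for the law of the data when $P_0=gP_s$. Put $A_g=\{g=0\}$.

**Lemma B.2.** *Let $\mathcal G$ be a convex set of such densities, complete in a norm that dominates the $L^2(P_s)$ norm. Let $g^*\in\mathcal G$, and let $\mathcal D$ be dense in $\mathcal G$. Suppose that for each $g\in\mathcal D$, condition (C1) holds, $\int_{A_g}g^*dP_s>0$, and $\hat q$ is efficient at $g$. Suppose also that $\ell/\sqrt n\to\rho<\infty$ along a subsequence.*

*Then there is $c>0$ such that every $g$ in a dense $G_\delta$ subset of $\mathcal G$ satisfies*

$$\limsup_n\Pr\nolimits_g\bigl(\sqrt n\|\hat q-q\|>cz\bigr)\ge\tfrac14e^{-2\rho z}\qquad\text{for all }z\in\mathbb N. \tag{12}$$

*The same holds if the source term is omitted from the expansion (3) that defines efficiency.*

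Inequality (12) rules out a Gaussian limit. When $\rho=0$, it also rules out boundedness in probability.

*Proof.* Let $w_-$ and $w_+$ be the minimum and maximum of $\omega^2(j)+\kappa\omega(j)$ over $j$, and put $c=w_-/(2\sqrt k\,w_+)$. Let $F_{n,z}$ denote the event in (12), and define

$$U_{z,n_0}=\bigl\{g\in\mathcal G:\ \Pr\nolimits_g(F_{n,z})>\tfrac14e^{-2\rho z}\text{ for some }n\ge n_0\bigr\}.$$

For fixed $n$, the map $g\mapsto\Pr_g$ is continuous in total variation, so this set is open. By Baire's theorem it suffices to show that it is dense.

Fix $g\in\mathcal D$ and work along the subsequence. Set

$$\alpha=q_0\int_{A_g}g^*\,dP_s,\qquad\tau_n=\frac{z}{\alpha\sqrt n},\qquad g_n=(1-\tau_n)g+\tau_ng^*.$$

Then $g_n\to g$ in $\mathcal G$. We show that $g_n\in U_{z,n_0}$ for large $n$.

*The unlabeled sample creates a bias.* Let $Q_n$ be the law under which the unlabeled sample is generated with $g_n$ and the audit with $g$. Since $dP_t/dP_s\ge\min_j\omega(j)$, the chi-squared divergence for one unlabeled observation is $O(\tau_n^2)=O(1/n)$. Hence $\chi^2(Q_n\|\Pr_g)$ is bounded, and $Q_n$ is contiguous to $\Pr_g$.

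The efficient expansion at $g$ therefore also holds under $Q_n$. Its summands are bounded, so under $Q_n$,

$$\sqrt n(\hat q-q)\xrightarrow{d}\mathcal N(b,V),\qquad b=\frac{zq_0}{\alpha}\int h_{A_g}\,g^*\,dP_s,$$

for some covariance $V$. Let $p=(p_1,\dots,p_k)^\top$. Since $p^\top f=1$, definition (2) gives

$$p^\top H_{A_g}b\ge z/w_+,\qquad\|H_{A_g}p\|\le\sqrt k/w_-.$$

Thus $\|b\|\ge2cz$. Projecting onto $b$ shows that $\liminf Q_n(F_{n,z})\ge1/2$. Nothing here requires the source term to be present.

*The audit can miss the change.* Define

$$\zeta(x,y)=1\{y=0,\ g(x)>0\}\,\{g^*(x)/g(x)-1\}.$$

Under the audit law for $g$, we have $\zeta\ge-1$ and $E\zeta=-\alpha$. Truncate $\zeta$ from above to obtain a bounded $\zeta'\le\zeta$ with $E\zeta'\ge-2\alpha$.

The law of one audited observation under $g_n$ dominates $1+\tau_n\zeta'$ times its law under $g$. Consequently,

$$\Pr\nolimits_{g_n}(F_{n,z})\ge E_{Q_n}\Bigl[1_{F_{n,z}}\prod_{i=1}^\ell(1+\tau_n\zeta'_i)\Bigr].$$

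Since $\ell\tau_n\to\rho z/\alpha$ and $\ell\tau_n^2\to0$, the product converges in probability to $\exp(\rho zE\zeta'/\alpha)\ge e^{-2\rho z}$. Hence $\liminf\Pr_{g_n}(F_{n,z})\ge e^{-2\rho z}/2$, as required. ∎

**Necessity in Theorem 3.3.** If (6) fails, there are $B,B_1,B_2,\ldots\in\mathcal C$ with $B\subseteq B_i$ almost everywhere and $0<\mu(B_i\setminus B)\to0$.

Fix $q$ and a source law with $P_s$ equivalent to $\mu$ and $\gamma(B)>0$. For example, partition the space into $k$ pieces that each meet $B$ in positive measure, and let $P_j$ be $\mu$ conditioned on the $j$th piece.

Let $\mathcal G$ contain the densities in $L^2(P_s)$ that vanish on $B$, and take $g^*\propto1_{B^c}$. Let $\mathcal D$ contain those whose zero set is some $B_i$. This set is dense, because normalized versions of $(g+1/i)1_{B_i^c}$ converge to $g$. Its members belong to $\mathcal M(\mathcal C)$, since $\gamma(B_i)\ge\gamma(B)$. Thus Lemma B.2 applies to any estimator efficient on $\mathcal M(\mathcal C)$.

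By Fatou's lemma, $g\mapsto P_s(g>0)$ is lower semicontinuous on $\mathcal G$. The densities with zero set exactly $B$ are its maximizers, so they form a $G_\delta$ set. Mixing with $g^*$ shows that this set is dense. By Baire's theorem, one of these densities satisfies (12). It belongs to $\mathcal M(\mathcal C)$, which contradicts efficiency. ∎

**Theorem 3.1, Part 2.** In the preceding argument, let $B_i$ and $B$ be the complements of the closed balls of radii $i/(i+1)$ and $1$. The laws in $\mathcal D$ and the final law all satisfy (C1)–(C3). Efficiency was used only on $\mathcal D$. The conclusions follow from (12) with $\rho=\liminf\ell/\sqrt n$. ∎

### B.4 Proof of Theorem 3.2 and Sufficiency in Theorem 3.3

**Step 1: Selecting among closed hypotheses.** Let $\mathcal B=\{C_1,C_2,\dots\}$ be a countable algebra of Borel sets containing all partition cells. A *hypothesis* is a set of pairs consisting of a joint source law and a target feature law. Call it *closed* if it is closed under convergence of all the probabilities $p_jP_j(C)$ and $P_t(C)$, $C\in\mathcal B$.

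Consider a countable list of closed hypotheses, at least one of which is true. Accept a hypothesis if it contains a pair whose probabilities for $C_1,\dots,C_n$ are all within $n^{-1/3}$ of the empirical ones. Select the first accepted hypothesis.

By Hoeffding's inequality, the true pair meets this tolerance with probability tending to one. For large $n$, a given false closed hypothesis contains no pair within $2n^{-1/3}$ of the truth on $C_1,\dots,C_n$. Otherwise the truth would be a limit of its members. Thus the first true hypothesis is selected with probability tending to one.

**Step 2: How much of $A$ suffices.** Suppose $N(B)=0$, and suppose $\gamma(B)$, $q_0$ and all $p_j,q_j$ are at least $1/a$. Then $f$, $w$ and $1/w$ are bounded in terms of $(a,k,\kappa)$. Moreover, $E_s[1_B|v^\top f|]\ge\|v\|_1/a$ for every $v$. Hence $H_A\succeq H_B\succeq c_aI$, and

$$\|V_B-V_A\|=\|H_B^{-1}(H_A-H_B)H_A^{-1}\|\le C_aP_s(A\setminus B).$$

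The function $\psi=v^\top h_A$ vanishes outside $A$. Cauchy–Schwarz therefore gives

$$\operatorname{Var}_t\psi\ge P_t(A^c)\,E_t\psi^2\ge q_0\sum_jq_jv_j^2.$$

Thus $V_A\succeq\kappa a^{-2}I$. It follows that there is $\varepsilon_a>0$, depending only on $(a,k,\kappa,\varepsilon)$, such that

$$P_s(A\setminus B)\le\varepsilon_a\quad\Longrightarrow\quad V_B\preceq(1+\varepsilon)V_A. \tag{13}$$

**Step 3: The hypotheses.** Define

$$\gamma_K(B)=\min_{\|v\|_1=1,\ \mathbf 1^\top v\ge0}\ \sum_{C\in\mathcal P_K}\Bigl\{\sum_jv_jP_j(C\cap B)\Bigr\}_+.$$

By $L^1$ martingale convergence applied to $1_Bf$, we have $\gamma_K(B)\uparrow\gamma(B)$.

For $B\in\mathcal B$, positive integers $K,a$ and rational $\tau>0$, let $\mathcal H(B,K,a,\tau)$ assert the following.

- All $p_j$ and $\gamma_K(B)$ are at least $1/a$.
- There is $q'$ with all $q_j'\ge1/a$ and $1-\mathbf 1^\top q'\ge1/a$ such that $N'=P_t-\sum_jq'_jP_j$ satisfies

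$$N'(B)=0,\qquad N'(C)\ge\tau\{P_s(C\setminus B)-\varepsilon_a\}_+\quad\text{for all }C\in\mathcal B. \tag{14}$$

Each inequality is continuous in finitely many probabilities, and $q'$ ranges over a compact set. Hence these hypotheses are closed.

**Step 4: Some hypothesis is true.** Choose $a$ with $1/a$ smaller than $\gamma(A)$, $q_0$ and all $p_j,q_j$. By (C2), for large $K_0$ the set $B=A^{(K_0)}$ satisfies $P_s(A\setminus B)\le\varepsilon_a/2$ and $\gamma(B)>1/a$. Choose $K$ with $\gamma_K(B)\ge1/a$, and choose $\tau$ with $P_s(0<g_N<\tau)\le\varepsilon_a/2$.

Then $q'=q$ satisfies (14), because $N(B)=0$ and

$$N(C)\ge\tau P_s(C\cap\{g_N\ge\tau\})\ge\tau\{P_s(C\setminus B)-\varepsilon_a\}.$$

**Step 5: Every true hypothesis gives a suitable set.** By approximation, (14) extends to all Borel sets $C$. In particular, $N'$ is a nonnegative measure. Put $v=q'-q$, so that

$$\sum_jv_jP_j=N-N'.$$

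This measure is nonpositive on $A$ and nonnegative on $B$. If $v\ne0$, then $\gamma(A)>0$ forces $\mathbf 1^\top v<0$, whereas $\gamma(B)>0$ forces $\mathbf 1^\top v>0$. Therefore $v=0$, $N'=N$ and $N(B)=0$.

Taking $C=A$ in (14) gives $P_s(A\setminus B)\le\varepsilon_a$, so (13) applies. Now run the pilot and matching steps of Section 3.1 on the set of the selected hypothesis. With probability tending to one, this is a fixed set $B$ with the properties just proved. The consequence of (11) established in Appendix B.2 proves Theorem 3.2. ∎

**Sufficiency in Theorem 3.3.** Enlarge $\mathcal B$ to contain $\mathcal C$, and restrict $B$ to $\mathcal C$. In (14), replace $P_s(C\setminus B)-\varepsilon_a$ by $\mu(C\setminus B)-\varepsilon_B$.

A true hypothesis exists. Take $B=A$ almost everywhere, choose $a$ and $K$ as before, and choose $\tau$ with $\mu(0<dN/d\mu<\tau)\le\varepsilon_B$.

For any true hypothesis, Step 5 gives $N(B)=0$ and $\mu(A\setminus B)\le\varepsilon_B$. By (6), $B=A$ almost everywhere. The resulting estimator is efficient. ∎

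### B.5 Proof of Theorem 3.4: Upper Bounds

Constants depend only on $k$ and $\beta$. Split the source and unlabeled samples into halves. For $\mathbf A=(A_1,\dots,A_k)$, write $P_t(\mathbf A)$ and $N(\mathbf A)$ for the vectors of masses, and $M=(P_j(A_i))_{i,j}$. Then

$$P_t(\mathbf A)=Mq+N(\mathbf A). \tag{15}$$

**Screening.** Let $Z$ be the largest error of the first-half estimates of $P_j(C)$ and $P_t(C)$ over $C\in\mathcal A$, with $0/0=0$. The error in $P_j(C)$ is at most $1/p_j$ times the sum of the errors in $p_jP_j(C)$ and $p_j$. The VC inequality therefore gives $EZ^2\lesssim\Delta^2$.

Among tuples whose first-half estimate of $M$ is $(\beta/2)$-admissible, choose one that minimizes the first-half estimate of $\mathbf 1^\top M^{-1}P_t(\mathbf A)$. Choose any tuple if there is no candidate.

Suppose $Z$ is below a sufficiently small constant. Then the safe tuple in the definition of $\mathcal F$ is a candidate, and every candidate has a $(\beta/4)$-admissible true matrix. By (15), the criterion of each candidate is within $CZ$ of

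$$\mathbf 1^\top q+(M^{-\top}\mathbf 1)^\top N(\mathbf A).$$

Comparison with the safe tuple shows that the chosen tuple satisfies

$$\|N(\mathbf A)\|_1\lesssim Z. \tag{16}$$

When $Z$ exceeds that constant, (16) is trivial.

**Estimation.** For the chosen tuple, let $\hat M$ and $\hat P_t$ be the second-half estimates. Their mean squared errors are $O(1/n)$. Let $G$ be the event $\|\hat M^{-1}\|\le8/\beta$. It is independent of the audit, and Chebyshev's inequality gives $\Pr(G^c)\lesssim\Delta^2+1/n\lesssim\Delta^2$.

Suppose $\ell\Delta>1$. Let $\hat N(A_i)$ be the fraction of audited observations that are novel and lie in $A_i$. By (16) and Jensen's inequality,

$$E\|\hat N(\mathbf A)-N(\mathbf A)\|\lesssim\sqrt{\Delta/\ell}.$$

On $G$, use $\hat q=\hat M^{-1}\{\hat P_t(\mathbf A)-\hat N(\mathbf A)\}$. On $G^c$, use the audit's class frequencies. By (15), the risk is at most a constant times

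$$n^{-1/2}+\sqrt{\Delta/\ell}+\Delta^2/\sqrt\ell.$$

If $\ell\Delta\le1$, set $\hat N=0$ and return zero on $G^c$. The risk is then $O(\Delta)$. This proves the upper bound in (8).

**Confidence sets.** The case $\ell=0$ is trivial. For a probability estimated by a frequency $\hat x$ from $r$ trials, use the interval

$$\{x\in[0,1]:\ r(\hat x-x)^2\le Cx\},\qquad C=20(k^2+2k).$$

It fails with probability at most $1/C$, by Chebyshev's inequality. For $r\ge1$, it lies within $\sqrt{C\hat x/r}+C/r$ of $\hat x$.

Form these intervals for the entries of $M$, $P_t(\mathbf A)$ and $N(\mathbf A)$, using the second halves and the audit. Keep the vectors $q\in[0,1]^k$ that satisfy (15) for some choice of entries from the intervals. Intersect this set with the ball of radius $\sqrt{20/\ell}$ around the audit's class frequencies. Conditioning on the first halves and the source labels shows that coverage is at least $0.9$ under every law.

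On $G$, the diameter is at most a constant times the sum of the interval lengths. Under $\mathcal F$, by (16) and $p_j\ge\beta$, this sum has expectation $O(n^{-1/2}+\sqrt{\Delta/\ell}+1/\ell)$. The event $G^c$ contributes $O(\Delta^2/\sqrt\ell)$. This proves the upper bound in (7). ∎

### B.6 Proof of Theorem 3.4: Lower Bounds

**A family of laws.** Put $D=\lfloor(d-k)/2\rfloor$. Choose distinct points $x_1,\dots,x_D,x'_1,\dots,x'_D,z_1,\dots,z_k$ shattered by $\mathcal A$. Set

$$n'=300n,\qquad\ell'=300\ell,\qquad b=\frac1{4D},\qquad u=\min\Bigl\{\frac b2,\sqrt{\frac b{5n'}}\Bigr\},\qquad\lambda=\ell'u.$$

Then $Du\asymp\Delta$.

Let $p_j=1/k$, and let $P_1$ be uniform on the points $x_i$. For $j\ge2$, let $P_j$ be the point mass at $z_j$ and let $q_j=1/(2k)$. Put novel mass $1/(2k)$ at $z_1$. For $s\in[0,1]$ and $\theta\in[-s,1]^D$, complete the law $\mathsf P(s,\theta)$ by

$$q_1=D(b-us),\qquad N\{x_i\}=u(\theta_i+s),\qquad N\{x'_i\}=b-u\theta_i.$$

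Since $P_t\{x_i\}=b+u\theta_i$, the unlabeled distribution does not depend on $s$. By shattering, the law belongs to $\mathcal F$ whenever at least a quarter of the $\theta_i$ equal $-s$.

**Two elementary terms.** Start from $\mathsf P(0,0)$, and let $c$ be a small constant.

First move mass $c/\sqrt n$ from class 1 to the novel point $z_1$. The new law lies in $\mathcal F$, and the chi-squared divergence per target observation is $O(c^2/n)$. Since $\ell\le n$, the two-point method gives $R,W\gtrsim n^{-1/2}$.

Next, relabel mass $c/(\ell+1)$ of class 1 as novel, without changing its feature distribution. Only the audit changes, and by at most $c$ in total variation. A confidence set valid under both laws must contain both parameter values with probability at least $0.8-c$ under the original law. Hence $W\gtrsim1/(\ell+1)$.

These bounds suffice when $D<400$, because then $\Delta\lesssim n^{-1/2}$. They also suffice when $\lambda>1$, because then $\sqrt{Du/\ell'}<u\sqrt D\lesssim n^{-1/2}$. We may therefore assume $D\ge400$ and $\lambda\le1$.

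**Poisson sampling.** Give the statistician $\operatorname{Poi}(n')$ unlabeled and $\operatorname{Poi}(\ell')$ audited observations. By Chebyshev's inequality, these contain the original sample sizes with probability at least $0.99$. Under a product prior on $\theta$, different indices $i$ give independent data. The data for index $i$ consist of:

- the vector $S$ of unlabeled counts at $x_i$ and $x'_i$ and the audited count at $x'_i$;
- the audited novel count at $x_i$, with law $\operatorname{Poi}(\lambda(\theta_i+s))$;
- the audited class 1 count at $x_i$, with law $\operatorname{Poi}(\ell'(b-us))$.

All other data have a law free of $(s,\theta)$. The law $Q_\theta$ of $S$ at $\theta_i=\theta$ does not depend on $s$. By (10),

$$\langle Q_\theta,Q_{\theta'}\rangle_{Q_1}=e^{\Lambda(\theta-1)(\theta'-1)},\qquad\Lambda=\frac{n'u^2}{b+u}+\frac{(n'+\ell')u^2}{b-u}\le1. \tag{17}$$

**Changing $s$ is hard to detect.** Let $\nu_0$ be any probability measure on $[0,1]$ with mass at least $1/3$ at each endpoint. Draw the $\theta_i$ independently from $\nu_0$. Let $\Pi_0$ and $\Pi_1$ be the resulting data laws under $\mathsf P(0,\theta)$ and $\mathsf P(s,\theta)$. We claim that

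$$1+\chi^2(\Pi_1\|\Pi_0)\le\exp(46\lambda Ds^2). \tag{18}$$

This is trivial if $\lambda=0$. Otherwise, fix an index and let $\pi(S)$ be the posterior probability that $\theta_i=1$ given $S$. By (17),

$$E\frac1{\pi(S)}=\frac{\|\int Q_\theta\,d\nu_0\|^2_{Q_1}}{\nu_0\{1\}}\le3e.$$

Under $\Pi_0$, the conditional law of the novel count given $S$ dominates $\pi(S)\operatorname{Poi}(\lambda)$.

By (10), the laws $\operatorname{Poi}(\lambda\theta)$ have Gram kernel $e^{\lambda(\theta-1)(\theta'-1)}$ in the inner product for $\operatorname{Poi}(\lambda)$. Its mixed second derivative is at most $2e\lambda$ on $[0,2]^2$. Integrating over $[\theta,\theta+s]^2$ gives

$$\|\operatorname{Poi}(\lambda(\theta+s))-\operatorname{Poi}(\lambda\theta)\|^2_{\operatorname{Poi}(\lambda)}\le2e\lambda s^2.$$

By convexity, the conditional chi-squared divergence is at most $2e\lambda s^2/\pi(S)$. Its expectation is at most $6e^2\lambda s^2\le45\lambda s^2$. The independent class 1 count multiplies $1+\chi^2$ by $\exp(\ell'u^2s^2/b)\le e^{\lambda s^2}$. Taking the product over $i$ proves (18).

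Thus $\operatorname{TV}(\Pi_0,\Pi_1)\le0.01$ whenever $\lambda Ds^2\le c_1^2$, for a small absolute constant $c_1$. By Hoeffding's inequality, the law drawn under $\Pi_0$ lies in $\mathcal F$ except with probability $e^{-D/72}<0.01$.

**Confidence sets.** Take $\nu_0=(\delta_0+\delta_1)/2$ and $s=\min\{1,c_1/\sqrt{\lambda D}\}$. The two values of $q_1$ differ by $Dus$. Under $\Pi_0$, with probability at least $3/4$, the law lies in $\mathcal F$, the samples are large enough, and a valid confidence set contains both parameter values. Therefore

$$W\gtrsim Dus\asymp\min\{\Delta,\sqrt{\Delta/\ell}\}.$$

Since $\Delta+1/(\ell+1)\ge2\sqrt{\Delta/(\ell+1)}$, the two elementary terms complete the proof of (7).

**Point estimation.** Here both priors must concentrate on $\mathcal F$. Let $L=\lceil C_1\log D\rceil$ for a large absolute constant $C_1$, and take

$$s=\min\{1/(4L^2),\ c_1/\sqrt{\lambda D}\}.$$

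Let $\psi$ be a polynomial of degree at most $L$, and put $J=\sup_{[-s,1]}|\psi|$. Markov's inequality gives $J\le\sup_{[0,1]}|\psi|+J/2$. It follows that

$$|\psi(-s)-\psi(0)|\le J/2\le\sup_{[0,1]}|\psi|.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$, of total variation norm at most one, with $\int\psi\,d\sigma=\psi(-s)-\psi(0)$ for all such $\psi$. Its positive and negative parts have a common mass $a\le1/2$. Define

$$\nu_0=\frac{\delta_0+\delta_1+\sigma_+}{2+a},\qquad\nu_1=\frac{\delta_{-s}+\delta_1+\sigma_-}{2+a}.$$

These probability measures share their first $L$ moments, and (18) applies to $\nu_0$.

Let $\Pi_2$ be the data law under $\mathsf P(s,\theta)$ with $\theta_i$ drawn independently from $\nu_1$. Since $\nu_1\{-s\}\ge1/3$, this prior also lies in $\mathcal F$ except with probability $0.01$.

To compare $\Pi_1$ and $\Pi_2$, use $Q_1\otimes\operatorname{Poi}(\lambda(1+s))$ as the reference law for $S$ and the novel count. The class 1 count has the same law under both. By (10) and (17), the Gram kernel is $e^{\Lambda'(\theta-1)(\theta'-1)}$, where $\Lambda'=\Lambda+\lambda/(1+s)\le2$. The squared distance between the two mixtures at one index is therefore

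$$\sum_{r>L}\frac{\Lambda'^{\,r}}{r!}\Bigl\{\int(\theta-1)^r\,d(\nu_0-\nu_1)\Bigr\}^2\le4\sum_{r>L}\frac{8^r}{r!}.$$

For large $C_1$ this is at most $(0.01/D)^2$. Summing total variation distances over the indices gives $\operatorname{TV}(\Pi_1,\Pi_2)\le0.01$, and hence $\operatorname{TV}(\Pi_0,\Pi_2)\le0.02$.

The values of $q_1$ under $\Pi_0$ and $\Pi_2$ differ by $Dus$. Under one of these priors, any estimator therefore errs by at least $Dus/2$ with probability at least $0.4$, even after discarding laws outside $\mathcal F$ and Poisson samples that are too small. Thus

$$R\gtrsim Dus\asymp\min\Bigl\{\frac\Delta{\log^2d},\sqrt{\frac\Delta\ell}\Bigr\}.$$

Together with $R\gtrsim n^{-1/2}$, this proves (8). ∎
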